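\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,hyperref}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\numberwithin{equation}{section}

\newcommand{\off}{\textup{off}}
\newcommand{\fl}{\textup{fl}}
\newcommand{\diag}{\textup{diag}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Limits of accuracy for the naive Jacobi algorithm]{Limits of accuracy for the ``naive'' Jacobi eigenvalue algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The naive Jacobi algorithm diagonalizes a complex matrix by elementary triangular similarities, and it has been reported to give highly accurate eigenvalues whenever it converges. We show that this is false even for positive definite matrices, on which the exact algorithm is a rescaled Jacobi method. Consider binary arithmetic with an odd number $b\geq53$ of digits, unit round-off $u=2^{-b}$, and unbounded exponents. We construct a symmetric $5\times5$ matrix with well separated eigenvalues in $(5,18)$ on which the row-wise algorithm, run without a skipping threshold, converges to a diagonal matrix with non-real entries of modulus about $2u^{-1/2}$. A second family shows exponential element growth on well-conditioned positive definite matrices, under every threshold up to $\sqrt u\,\|A\|_2/75$. On the other hand, we prove rounding error bounds for almost diagonal matrices, including high relative accuracy for scaled diagonally dominant matrices whose scaled off-norm is small compared with the relative gaps. In particular, the computed eigenvalues are accurate when the off-norm is at most $1/120$ of the spectral gap, and this constant cannot be raised to $4$.
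\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Accuracy is a principal reason for using Jacobi-type eigenvalue methods. This paper concerns the accuracy of the \emph{naive Jacobi algorithm}, which annihilates a pair of off-diagonal elements of a general matrix by two elementary triangular similarities. The algorithm is due to Zacharias~\cite{Zach}, whose thesis we know through the recent study by Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur, and Perkovi\'c~\cite{BMP}. They prove that, in exact arithmetic, it converges quadratically on a matrix $A$ of order $n\geq3$ if
\begin{equation}\label{eq:BMP}
80(n-1)\max_{i\neq j}|a_{ij}|\leq\min_{i\neq j}|a_{ii}-a_{jj}|\neq0
\end{equation}
\cite[Theorem~3.7]{BMP}, and they build mixed-precision eigensolvers on this result. They also state, on the basis of experiments, that the method is highly accurate when it converges. On their Hermitian test matrices it matches the standard Jacobi method. We are not aware of a rounding error analysis of the algorithm.

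The symmetric theory is well developed. The Jacobi method is backward stable~\cite{Wilkinson}, and its relative accuracy has been analyzed for positive definite matrices~\cite{DeVe92}, for scaled diagonally dominant matrices~\cite{BarlowDemmel,Matejas}, and in mixed precision~\cite{HTWZ}. For non-unitary transformations, element growth is a classical concern. Exponential growth was exhibited by Wilkinson for Gaussian elimination with partial pivoting (see~\cite[Chapter~9]{Higham}) and by Businger for the Hessenberg reduction by elementary similarities~\cite{Businger}.

In those examples the growth is already present in exact arithmetic. In ours it is caused by rounding. On a real symmetric matrix, the exact naive algorithm is the Jacobi method up to a diagonal similarity (Proposition~\ref{prop:sym}), so it converges globally under the row-wise strategy when the eigenvalues are simple. However, its formulas do not enforce this hidden symmetry, and we show that losing it in the last digit can destroy the result.

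Let $u=2^{-b}$, $b\geq53$, be the unit round-off, let $\off(A)$ be the Frobenius norm of the off-diagonal part of $A$, and let $\delta(A)$ be the smallest distance between two eigenvalues. Our contributions, in the arithmetic described in Section~\ref{sec:agm}, are the following.
\begin{itemize}
\item A $5\times5$ positive definite matrix with condition number less than $4$ and $\delta(A)>1$ on which the algorithm converges, but with errors of order $u^{-1/2}$ (Theorem~\ref{tm:wrong}). Along this family, the answer gets worse as the precision increases. A variant defeats both half-precision preconditioned algorithms of~\cite{BMP}, provided that the preconditioner of $I$ is $I$ (Corollary~\ref{tm:mp}).
\item Element growth of order $u\,2^{n/2}$ on well-conditioned positive definite matrices of large even order $n$, even if pivots below $\sqrt u\,\|A\|_2/75$ are skipped (Theorem~\ref{tm:growth}).
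\item An error bound for every cyclic strategy and $nu\leq10^{-4}$, in a region that contains~\eqref{eq:BMP} as well as graded matrices (Theorem~\ref{tm:acc}).
\item A criterion for accuracy that is sharp up to an absolute constant: $\off(A)\leq\delta(A)/120$ suffices, while $\off(A)\leq4\delta(A)$ does not for $n\geq5$ (Corollary~\ref{tm:sharp}).
\end{itemize}
The negative results are proved for the row-wise strategy and for odd $b$, as in double ($b=53$) and quadruple ($b=113$) precision. Theorem~\ref{tm:wrong} and its corollaries concern~\cite[Algorithm~1]{BMP} as printed, that is, without a threshold. The rounding errors in the examples are the actual errors of rounding to nearest. We trace them in the proofs and report no numerical experiments.

Section~\ref{sec:agm} describes the algorithm and the arithmetic. The error bound is proved in Section~\ref{sec:acc} and the two examples are constructed in Section~\ref{sec:spd}. Section~\ref{sec:mp} treats preconditioning, and Section~\ref{sec:conclusion} concludes the paper.

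\section{Description of the algorithm and the arithmetic}\label{sec:agm}

We recall one step of~\cite[Algorithm~1]{BMP} with the pivot pair $(p,q)$, $p<q$. Let $d=a_{qq}-a_{pp}$. If $a_{pq}a_{qp}=0$, then $x=a_{pq}/d$ and $y=-a_{qp}/d$. Otherwise, $s=\sqrt{d^2+4a_{qp}a_{pq}}$ and
\begin{equation}\label{eq:xy}
(x,y)=\begin{cases}\big(2a_{pq}/(d+s),\,-a_{qp}/s\big), & \text{if } |d+s|>|d-s|,\\
\big(2a_{pq}/(d-s),\,a_{qp}/s\big), & \text{otherwise.}\end{cases}
\end{equation}
The step is skipped if $a_{pq}=a_{qp}=0$, if $a_{pq}a_{qp}=0=d$, or if $a_{pq}a_{qp}\neq0$ and $a_{pp}-a_{qq}=2xa_{qp}$. If it is not skipped, both pivot elements are set to zero and, with $t=1+xy$ and $i\neq p,q$,
\begin{equation}\label{eq:update}
\begin{aligned}
a_{pp}'&=a_{pp}-xa_{qp}, & a_{pi}'&=a_{pi}-xa_{qi}, & a_{ip}'&=ta_{ip}+ya_{iq},\\
a_{qq}'&=a_{qq}+xa_{qp}, & a_{qi}'&=-ya_{pi}+ta_{qi}, & a_{iq}'&=xa_{ip}+a_{iq}.
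\end{aligned}
\end{equation}
In exact arithmetic this is the similarity $A'=V^{-1}AV$, where $V$ differs from $I$ in the pivot submatrix $\left[\begin{smallmatrix}t&x\\y&1\end{smallmatrix}\right]$. A cyclic strategy repeats a fixed ordering of all pivot pairs. The row-wise ordering is $(1,2),\ldots,(1,n),(2,3),\ldots,(n-1,n)$. We write $A^{(k)}$ for the matrix after $k$ steps, skipped steps included.

Real floating-point numbers have $b\geq53$ binary digits and, unless stated otherwise, an unbounded exponent. Their spacing in $[2^e,2^{e+1}]$ is $2^{e+1}u$. Each real operation is separately rounded to nearest, with ties to even, and the rounding is denoted by $\fl$. Complex addition acts on the two components. We assume that complex multiplication, division, square root, and modulus have relative errors at most $10u$ (cf.~\cite[Section~3.6]{Higham}), that they respect scaling by powers of two, and that they reduce to the real operations on real operands, with $\sqrt{-a}=\ii\sqrt a$ for $a>0$. For floating-point numbers $a$ and $z$ we have
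\begin{equation}\label{eq:add}
|\fl(a+z)-(a+z)|\leq\min\{u|a+z|,\,|z|\}.
\end{equation}
We say that $z$ is \emph{absorbed} if $\fl(a+z)=a$. Input matrices have floating-point entries. The letter $C$ denotes absolute constants, which may change from line to line.

\begin{Lemma}\label{tm:scale}
In exact arithmetic, a step commutes with every diagonal similarity $A\mapsto\Delta A\Delta^{-1}$. In floating-point arithmetic, the same holds if the diagonal entries of $\Delta$ are powers of two, and a step also commutes with multiplication of $A$ by a power of two.
\end{Lemma}

\begin{proof}
The similarity leaves $d$, $s$, $t$, and all tests unchanged. It multiplies $x$ by $\Delta_{pp}/\Delta_{qq}$ and $y$ by the reciprocal. Hence, both terms of each sum in~\eqref{eq:update} acquire the same factor. Multiplying $A$ by a power of two leaves $x$, $y$, and $t$ unchanged.
\end{proof}

The next lemma is a floating-point version of~\cite[Lemma~3.1]{BMP}.

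\begin{Lemma}\label{tm:small}
Let $d\neq0$ and $|a_{pq}a_{qp}|\leq|d|^2/1000$. Then the step is skipped only if $a_{pq}=a_{qp}=0$. The computed $x$ and $y$ have relative errors at most $Cu$, and both the exact and the computed values satisfy
$$|x|\leq1.01|a_{pq}/d|,\qquad|y|\leq1.01|a_{qp}/d|.$$
\end{Lemma}

\begin{proof}
The case $a_{pq}a_{qp}=0$ is clear. Otherwise, one of the roots $\tilde s=\pm s$ satisfies $|\tilde s-d|\leq0.003|d|$. In both arithmetics, \eqref{eq:xy} then selects $x=2a_{pq}/(d+\tilde s)$ and $y=-a_{qp}/\tilde s$. There is no cancellation in $d^2+4a_{qp}a_{pq}$ or in $d+\tilde s$, so the error bounds follow. Finally, $|2xa_{qp}|<0.003|d|$, so the step is not skipped.
\end{proof}

\begin{Proposition}\label{prop:sym}
Let $A$ be real and symmetric, $n\geq3$. In exact arithmetic, the row-wise iterates are diagonally similar to the iterates $H^{(k)}$ of the row-cyclic Jacobi method with angles in $[-\pi/4,\pi/4]$. If the eigenvalues of $A$ are simple, then $A^{(k)}$ converges to a diagonal matrix.
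\end{Proposition}

\begin{proof}
For a symmetric pivot submatrix, \eqref{eq:xy} gives $|x|\leq1$ and $y=-x/(1+x^2)$. With $x=\tan\varphi$,
$$\begin{bmatrix}t&x\\y&1\end{bmatrix}=\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix}\begin{bmatrix}\cos\varphi&0\\0&1/\cos\varphi\end{bmatrix}.$$
The first claim follows by induction from Lemma~\ref{tm:scale}. By the theorem of Forsythe and Henrici~\cite{FH}, the row-cyclic Jacobi method with such angles converges to a diagonal matrix. For simple eigenvalues, $H^{(k)}$ therefore satisfies~\eqref{eq:BMP} at the end of some cycle. The naive algorithm started from this $H^{(k)}$ converges by~\cite[Section~3.1]{BMP}. By Lemma~\ref{tm:scale}, it also converges when started from $A^{(k)}$.
\end{proof}

\section{Accuracy on almost diagonal matrices}\label{sec:acc}

From now on, $A^{(k)}$ denotes the computed iterates. In this section we assume $nu\leq10^{-4}$ and allow any cyclic strategy. Fix weights $\nu_1,\ldots,\nu_n>0$ such that
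\begin{equation}\label{eq:weights}
g_{ij}\coloneqq|a_{ii}-a_{jj}|\geq\max\{\nu_i,\nu_j\},\quad i\neq j,
\end{equation}
where $a_{ii}$ always refers to the starting matrix $A$. For a matrix $B=(b_{ij})$, let $M(B)$ be the symmetric matrix with zero diagonal and off-diagonal entries $\max\{|b_{ij}|,|b_{ji}|\}/\sqrt{\nu_i\nu_j}$. Our assumption is
\begin{equation}\label{eq:omega}
\omega\coloneqq\|M(A)\|_2\leq\frac1{80}.
\end{equation}
Inequalities between matrices or vectors are entrywise. For a symmetric $P\geq0$, let $\mathcal B(P)$ be the set of all $B$ with $M(B)\leq P$ and $|b_{ii}-a_{ii}|\leq\nu_i/100$ for every $i$. Set $\omega_0=\omega$ and $\omega_{m+1}=12\omega_m^2$, so that $\omega_{m+1}\leq0.15\,\omega_m$ and $\omega_m\leq2^{-2^m}$.

The first lemma adapts the bookkeeping over one cycle from~\cite[Lemma~3.4]{BMP} to weights and rounding errors.

\begin{Lemma}\label{tm:conv}
Assume~\eqref{eq:weights} and~\eqref{eq:omega}. For each cycle $m=0,1,\ldots$ there is a symmetric $P_m\geq0$, with $\|P_m\|_2\leq2\omega_m$ and $3P_m^2\leq P_m$, such that $\mathcal B(P_m)$ contains all iterates of that cycle. It also contains the matrices obtained when one step of that cycle is applied to the current iterate in exact arithmetic. The iterates converge to a diagonal matrix, and $|a_{ii}^{(k)}-a_{ii}|\leq10\omega^2\nu_i$ for all $i$ and $k$.
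\end{Lemma}

\begin{proof}
Suppose that the cycle starts from a matrix $B$ with $\|M(B)\|_2\leq\omega_m$, and write $M=M(B)$. The iteration $P\leftarrow1.1M+3P^2$, started from zero, is increasing and preserves the bound $\|P\|_2\leq2\omega_m$. Its limit $P=P_m$ satisfies $P=1.1M+3P^2$.

We use induction over the steps. Suppose that all iterates of the cycle so far lie in $\mathcal B(P)$, and let $(p,q)$ be the next pivot pair. Then $|d|\geq0.98g_{pq}$ and $P_{pq}\leq1/40$. Lemma~\ref{tm:small} applies and gives
\begin{equation}\label{eq:xyP}
|x|,|y|\leq1.04P_{pq}\min\Big\{\sqrt{\nu_p/\nu_q},\sqrt{\nu_q/\nu_p}\Big\}.
\end{equation}
Let $z_{ij}$ be the modulus of the current $(i,j)$ entry, $i\neq j$, divided by $\sqrt{\nu_i\nu_j}$. By~\eqref{eq:update}, an exact or computed step with the pivot indices $\{i,l\}$, $l\neq j$, yields
$$z_{ij}'\leq(1+1.1P_{il}^2)(1+13u)z_{ij}+1.1P_{il}P_{lj}.$$
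The same holds with $i$ and $j$ interchanged on the right-hand side in the entries of $P$, for the pivot indices $\{j,l\}$. Over one cycle, the factors multiplying $z_{ij}$ have a product of at most $\exp(2.2\|P\|_2^2+26nu)<1.01$, and the additive terms sum to at most $2.2(P^2)_{ij}$. Thus,
$$z_{ij}'\leq1.01\big(M_{ij}+2.2(P^2)_{ij}\big)\leq P_{ij}.$$
Once the entry has been annihilated, the term $M_{ij}$ can be dropped. The cycle therefore ends with a matrix $B'$ such that $M(B')\leq3P^2$, and $\|M(B')\|_2\leq\omega_{m+1}$.

By~\eqref{eq:xyP} and~\eqref{eq:add}, a step moves each of its two diagonal entries by at most $2.2P_{pq}^2\min\{\nu_p,\nu_q\}$. The total movement of the $i$th diagonal entry in cycle $m$ is thus at most $2.2\|P\|_2^2\nu_i\leq9\omega_m^2\nu_i$. Summing over the cycles gives at most $10\omega^2\nu_i<\nu_i/100$. This completes the induction and proves convergence.
\end{proof}

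Next, we need a scaled perturbation bound in the spirit of~\cite{BarlowDemmel}.

\begin{Lemma}\label{tm:pert}
Assume~\eqref{eq:weights}, and let $P\geq0$ be symmetric with $\|P\|_2\leq1/40$. Every $B\in\mathcal B(P)$ has exactly one eigenvalue $\lambda_i(B)$ in each of the disks $|z-a_{ii}|\leq\nu_i/10$. Fix $i$ and set
$$\phi=(I-2P)^{-1}e_i,\qquad\psi_i=1,\qquad\psi_j=\phi_j\sqrt{\nu_i\nu_j}/g_{ij},\quad j\neq i.$$
Then $\|\phi-e_i\|_2\leq3\|P\|_2$ and, if $B$ and $B+F$ belong to $\mathcal B(P)$,
$$|\lambda_i(B+F)-\lambda_i(B)|\leq2\sum_{j,l}\psi_j\psi_l|f_{jl}|.$$
\end{Lemma}

\begin{proof}
The positive vector $c=(I-20P)^{-1}(1,\ldots,1)^T$ satisfies $Pc\leq c/20$. For $\Delta=\diag(c_j/\sqrt{\nu_j})$, the $j$th Gershgorin disk of $\Delta^{-1}B\Delta$ has radius at most $\nu_j/20$. It lies in the $j$th disk of the statement, and these disks are disjoint. This proves the first claim. The bound on $\phi$ follows from the Neumann series.

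Let $v$ be a right eigenvector for $\lambda_i(B)$, and let $\xi_j=|v_j|\sqrt{\nu_j/\nu_i}$. For $j\neq i$ we have $|\lambda_i(B)-b_{jj}|\geq g_{ij}/2$, so the eigenvalue equation gives
\begin{equation}\label{eq:vec}
|v_j|\leq2(P\xi)_j\sqrt{\nu_i\nu_j}/g_{ij}.
\end{equation}
Hence $\xi\leq|v_i|e_i+2P\xi$, and so $\xi\leq|v_i|\phi$. We may therefore normalize $v_i=1$. Since $\phi=e_i+2P\phi$, \eqref{eq:vec} implies $|v_j|\leq\psi_j$. The same argument applies to left eigenvectors.

Now take such a right eigenvector $v$ of $B+F$ and a left eigenvector $w$ of $B$. Then $(\lambda_i(B+F)-\lambda_i(B))\,w^Tv=w^TFv$, and $|w^Tv|\geq1-\|\phi-e_i\|_2^2\geq1/2$.
\end{proof}

\begin{Theorem}\label{tm:acc}
Let $nu\leq10^{-4}$ and assume~\eqref{eq:weights} and~\eqref{eq:omega}. Under every cyclic strategy, the computed iterates converge to a matrix $\diag(\widehat\lambda_1,\ldots,\widehat\lambda_n)$ such that
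$$|\widehat\lambda_i-\lambda_i(A)|\leq Cnu\log b\,\big(|a_{ii}|+\nu_i\big),\quad1\leq i\leq n.$$
\end{Theorem}

\begin{proof}
Consider a step of cycle $m$ with the pivot pair $(p,q)$, and let $P=P_m$. Write $A^{(k+1)}=B+F$, where $B$ results from the exact step on $A^{(k)}$. By Lemmas~\ref{tm:conv} and~\ref{tm:pert}, $B$ and $B+F$ lie in $\mathcal B(P)$, and $\lambda_i(B)=\lambda_i(A^{(k)})$. The matrix $F$ vanishes at the two pivot positions and outside the rows and columns $p$ and $q$. Lemma~\ref{tm:small}, the bound~\eqref{eq:xyP}, and $3P^2\leq P$ give
$$|f_{jl}|\leq CuP_{jl}\sqrt{\nu_j\nu_l}\quad(j\neq l),\qquad|f_{jj}|\leq C\min\big\{u(|a_{jj}|+\nu_j),\,P_{pq}^2\nu_j\big\}.$$
Each position is affected at most $2n$ times in the cycle. We apply Lemma~\ref{tm:pert} to each step and sum over the cycle. Put $L=nu(|a_{ii}|+\nu_i)$.

Since $\psi_j\sqrt{\nu_j}\leq\phi_j\sqrt{\nu_i}$ for every $j$, the off-diagonal errors contribute at most $Cnu\,\nu_i\,\phi^TP\phi\leq C\omega_mL$. For $j\neq i$ we have $|a_{jj}|+\nu_j\leq|a_{ii}|+2g_{ij}$, so the errors at these diagonal positions contribute at most
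$$Cnu\sum_{j\neq i}\phi_j^2\,\frac{\nu_i\nu_j}{g_{ij}^2}\,\big(|a_{ii}|+2g_{ij}\big)\leq C\omega_m^2L.$$
The errors at the position $(i,i)$ contribute at most $C\min\{L,\omega_m^2\nu_i\}$. For $m\geq\log_2b$ we have $\omega_m\leq u$. Therefore, the sum of all contributions over all cycles is at most $CL\log b$. Finally, $\lambda_i(A^{(k)})\to\widehat\lambda_i$ by Lemma~\ref{tm:conv}.
\end{proof}

\begin{Corollary}\label{tm:rel}
Let $nu\leq10^{-4}$. In each of the following cases the computed iterates converge under every cyclic strategy.
\begin{itemize}
\item[(i)] If~\eqref{eq:BMP} holds, all eigenvalues, with at most one exception, are computed with relative errors at most $Cnu\log b$.
\item[(ii)] Let $a_{ii}\neq0$ and $|a_{ii}-a_{jj}|\geq\gamma\max\{|a_{ii}|,|a_{jj}|\}$ for $i\neq j$, where $0<\gamma\leq1$. Let $A_S=(a_{ij}/\sqrt{|a_{ii}a_{jj}|})$. If $\off(A_S)\leq\gamma/120$, all eigenvalues are computed with relative errors at most $Cnu\log b$.
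\item[(iii)] If $\delta(A)>0$ and $\off(A)\leq\delta(A)/120$, all eigenvalues are computed with absolute errors at most $Cnu\log b\,\|A\|_2$.
\end{itemize}
\end{Corollary}

\begin{proof}
Let $\mu=\min_{i\neq j}g_{ij}$, and recall that $|\lambda_i(A)|\geq|a_{ii}|-\nu_i/10$. In (i), take $\nu_i=\mu$. Then~\eqref{eq:BMP} implies~\eqref{eq:omega}, and $|a_{ii}|\geq\mu/2$ for all but at most one $i$. In (ii), take $\nu_i=\gamma|a_{ii}|$, which gives $\omega\leq\sqrt2/120$. In (iii), the Bauer--Fike theorem gives $\mu\geq\delta(A)-2\,\off(A)$, as in~\cite[Proposition~5.2]{BMP}. The choice $\nu_i=\mu\leq2\|A\|_2$ then gives $\omega\leq\sqrt2/118<1/80$.
\end{proof}

\section{Instability on positive definite matrices}\label{sec:spd}

In this section $b$ is odd and the strategy is row-wise. We set
$$K=2^b=1/u,\qquad h=2^{-(b+1)/2},\qquad\text{so that}\quad h^2=u/2.$$
Both examples begin with the following step, which treats rows and columns differently in the last digit.

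\begin{Lemma}\label{tm:seed}
For the pivot submatrix $\left[\begin{smallmatrix}\alpha+6&-6h\\-6h&\alpha\end{smallmatrix}\right]$, where $\alpha$ is an integer with $7\leq\alpha\leq K/2$, the computed parameters are $x=h$, $y=-h(1-u)$, and $t=1$. The diagonal entries do not change.
\end{Lemma}

\begin{proof}
Here $d=-6$, and the radicand is $\fl(36+72u)=36+64u$. Its root $6+16u/3+O(u^2)$ is rounded to $s=6+8u$. The number $d-s=-12-8u$ is a tie and is rounded to $-12$. Hence $x=h$ and $y=-h\,\fl(1/(1+4u/3))=-h(1-u)$. Then $t=\fl(1-u/2+u^2/2)=1$. The diagonal corrections $\pm3u$ are absorbed.
\end{proof}

\subsection{Convergence to wrong eigenvalues}

Let $\sigma$ be a multiple of $4$ with $0\leq\sigma\leq K/4$. Define the floating-point matrix
\begin{equation}\label{eq:A}
A_\sigma=\sigma I+\begin{bmatrix}
13&-6h&-4u&2h&0\\
-6h&7&0&2&0\\
-4u&0&17&16hu^9&4hu\\
2h&2&16hu^9&13&2\\
0&0&4hu&2&6
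\end{bmatrix}.
\end{equation}

\begin{Lemma}\label{tm:spec}
The eigenvalues of $A_\sigma$ lie in $(\sigma+5,\sigma+18)$. Moreover, $\delta(A_\sigma)>1.04$ and $\off(A_\sigma)<4.01$.
\end{Lemma}

\begin{proof}
Deleting the entries that contain $h$ or $u$ changes $A_0$ by less than $10^{-6}$ in the spectral norm. The remaining matrix has the eigenvalues $13$, $17$, and the zeros of $(\lambda-13)(\lambda-7)(\lambda-6)-4(2\lambda-13)$. This polynomial changes sign on each of the intervals $(5.2,5.4)$, $(6.5,7)$, and $(14.05,15)$. The claims follow from Weyl's inequality.
\end{proof}

By Proposition~\ref{prop:sym}, the exact algorithm converges on $A_\sigma$. The computed run has three stages. First, rounding makes the pivot elements $a_{14}$ and $a_{41}$ extremely unbalanced, and their annihilation creates entries of size $K$. Next, exact cancellations split off two nearly defective $2\times2$ blocks. Finally, rounding errors of size one determine the eigenvalues of these blocks.

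\begin{Theorem}\label{tm:wrong}
Let $b\geq53$ be odd. The row-wise naive Jacobi algorithm without a threshold, applied to $A_\sigma$ in floating-point arithmetic, converges to a diagonal matrix. From the eleventh step on, the five diagonal entries are, in some order, within distance $50$ of
$$\sigma,\qquad\sigma\pm\ii/h,\qquad\sigma\pm\ii\sqrt2/h.$$
Here $\sqrt2/h=2u^{-1/2}$, which is about $1.9\cdot10^8$ for $b=53$.
\end{Theorem}

\begin{proof}
We follow the steps, using~\eqref{eq:xy} and~\eqref{eq:update}.

\emph{Step 1, pivot $(1,2)$.} Lemma~\ref{tm:seed} applies. We obtain $a_{14}=2h-2h=0$, but $a_{41}=2h-2h(1-u)=2hu$. The corrections to $a_{24}$ and $a_{42}$ are at most $u$ and are absorbed. The only new nonzero entries are $a_{23}=-4hu(1-u)$ and $a_{32}=-4hu$.

\emph{Step 2, pivot $(1,3)$.} Here $d=s=4$, $x=-u$, $y=u$, and $t=1$. The diagonal corrections are absorbed. With $r=4hu^2$,
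$$A^{(2)}=\sigma I+\begin{bmatrix}
13&-r&0&16hu^{10}&r\\
-r(1-u)&7&-4hu(1-u)&2&0\\
0&-4hu&17&16hu^9&4hu\\
2hu&2&-2hu^2&13&2\\
r&0&4hu&2&6
\end{bmatrix}.$$
In the entries $(4,1)$ and $(4,3)$, the terms $16hu^{10}$ and $16hu^9$ have been absorbed.

\emph{Step 3, pivot $(1,4)$.} Now $d=0$ and $s=\sqrt{64u^{12}}=8u^6$, so the second case of~\eqref{eq:xy} applies. With $\rho=K^2/r=1/(4hu^4)$, we get $x=-1/\rho$, $y=\rho/2$, and $t=1/2$. In each sum in~\eqref{eq:update} with two nonzero terms, the smaller term is absorbed. Thus,
$$A^{(3)}=\sigma I+\begin{bmatrix}
13&-r&-2hu^2/\rho&0&r\\
\rho&7&-4hu(1-u)&2&0\\
2u^5&-4hu&17&16hu^9&4hu\\
0&K^2/2&-hu^2&13&-K^2/2\\
\rho&0&4hu&2&6
\end{bmatrix}.$$
By Lemma~\ref{tm:scale}, we may replace this and all later iterates $A^{(k)}$ by $\Delta A^{(k)}\Delta^{-1}$, where $\Delta=\diag(\rho/K,1,1,2/K,1)$. This affects neither the diagonal entries nor convergence. We call the principal submatrix with the indices $1,2,4,5$ the \emph{core}, and the off-diagonal entries of the third row and column the \emph{border}. After the scaling, the border entries have moduli at most $4hu$, and the core is
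$$\sigma I+\begin{bmatrix}13&-K&0&K\\K&7&K&0\\0&K&13&-K\\K&0&K&6\end{bmatrix}.$$
Recall that the spacing of the floating-point numbers is $1$ in $[K/2,K]$, $2$ in $[K,2K]$, and $4$ in $[2K,4K]$.

\emph{Step 4, pivot $(1,5)$.} We have $d=-7$, $s=2K$, and $\fl(d-s)=-(2K+8)$. Hence $x=-(1-4u)$, $y=1/2$, and $t=1/2+2u$. The new $a_{11}$ is $\fl(K+\sigma+9)=K+\sigma+8$, by the tie rule. All other updates in the core are exact, and it becomes
$$\sigma I+\begin{bmatrix}K+8&-K&K-4&0\\K/2+2&7&K&-K+4\\-K/2&K&13&-K\\0&K/2&K/2+2&-K+10\end{bmatrix}.$$
The border is bounded by $9hu$.

\emph{Step 5, pivot $(2,3)$.} Here $d=10$. Lemma~\ref{tm:small} gives $|x|,|y|\leq hu$, and so $t=1$. The corrections to $a_{33}$ and to the core are at most $u^2$. They affect only entries of modulus at least $7$ and are absorbed. The border is bounded by $2h$.

\emph{Step 6, pivot $(2,4)$.} We have $d=6$, $s=2K$, and $\fl(d+s)=2K+8$, by the tie rule. Hence $x=1-4u$, $y=-1/2$, and $t=1/2+2u$. The new $a_{44}$ is again $\fl(K+\sigma+9)=K+\sigma+8$. The other updates in the core are exact. For instance,
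$$a_{21}'=(K/2+2)+xK/2=K,\qquad a_{41}'=(K/2+2)/2-tK/2=0.$$
The core becomes
\begin{equation}\label{eq:blocks}
\sigma I+\begin{bmatrix}K+8&-K&0&0\\K&-K+11&0&0\\0&0&K+8&-K\\0&0&K&-K+10\end{bmatrix},
\end{equation}
and the border is bounded by $5h$.

\emph{Steps 7--9, pivots $(2,5)$, $(3,4)$, $(3,5)$.} Step~7 is skipped. In the other two steps $|d|\geq K-9$, so Lemma~\ref{tm:small} applies and $t=1$. In Step~8, $|x|,|y|\leq6hu$, and afterwards the border is bounded by $12h$. In Step~9, $|x|,|y|\leq13hu$, and afterwards the border is bounded by $26h$. The corrections to $a_{33}$ and to the core are at most $80u^2$. They are absorbed by $a_{33}$ and by the nonzero entries of~\eqref{eq:blocks}. Each of the eight zero entries receives at most one such correction.

\emph{Steps 10 and 11, pivots $(4,5)$ and $(1,2)$.} The pivot submatrices are the two blocks in~\eqref{eq:blocks}. The spacing in $[2K^2,4K^2]$ is $4K$. In Step~10,
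$$d=-2K+2,\qquad\fl(d^2)=4K^2-8K,\qquad s=\sqrt{-8K}=2\ii/h.$$
In Step~11, by the tie rule,
$$d=\fl(-2K+3)=-2K+4,\qquad\fl(d^2)=4K^2-16K,\qquad s=2\ii\,\fl(\sqrt2)/h.$$
In both steps $d\pm s$ is exact, and $(d+s)(d-s)$ is within $50$ of $4K^2$. Therefore, whichever sign is selected, the computed product $xa_{qp}=xK$ is within $25$ of $K\pm s/2$. It is not real, so the step is not skipped. The two new diagonal entries are within $40$ of $\sigma\mp s/2$ and $\sigma\pm s/2$.

In both steps $|x|\leq1.01$ and $|y|\leq Kh/2=1/(4h)$. Thus, an updated off-diagonal entry is at most $1/h$ times the larger of the two entries from which it is computed. Each border entry is updated once, and each of the eight small entries of the core twice. Consequently, all off-diagonal entries after Step~11 have moduli at most $26$.

\emph{The remaining steps.} The diagonal entries are now within $40$ of the five numbers in the statement, so they are at least $0.4/h$ apart. With $\nu_i=0.4/h$ we have $\omega\leq260h<1/80$. The rest of the run follows a cyclic strategy that starts with $(1,3)$. By Lemma~\ref{tm:conv}, it converges, and each diagonal entry moves by at most $10\omega^2\nu_i<1$.
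\end{proof}

The usual stopping test does not prevent this outcome. After the first cycle $a_{12}a_{21}=-K^2$, so the off-norm exceeds $K$. After that, it tends to zero while the diagonal stays wrong. Theorem~\ref{tm:wrong} also limits any improvement of Corollary~\ref{tm:rel}(iii).

\begin{Corollary}\label{tm:sharp}
Let $b\geq53$ be odd, let $5\leq n\leq10^{-4}/u$, and consider the row-wise algorithm without a threshold on matrices of order $n$ with simple eigenvalues. If $\off(A)\leq\delta(A)/120$, it converges with errors at most $Cnu\log b\,\|A\|_2$. There is a positive definite matrix with $\off(A)\leq4\delta(A)$ on which it converges with an error larger than $u^{-1/2}\|A\|_2/(2n)$.
\end{Corollary}

\begin{proof}
The first claim is Corollary~\ref{tm:rel}(iii). For the second, take $A=A_0\oplus\diag(19,21,\ldots,2n+7)$, with no second summand if $n=5$. All additional steps are skipped. Lemma~\ref{tm:spec} gives $\off(A)\leq4\delta(A)$ and $\|A\|_2<3.6n$. One computed eigenvalue has an imaginary part of at least $2u^{-1/2}-50>1.8u^{-1/2}$.
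\end{proof}

\subsection{Exponential growth in the presence of a threshold}

It is suggested in~\cite[Section~2]{BMP} that a step be skipped when both pivot elements are below a tolerance. An absolute tolerance does not change the eleven steps above if $A_\sigma$ is multiplied by a large power of two. A tolerance of $u\|A\|_2$, however, would skip Step~3. Our second example shows that such a threshold does not make the algorithm stable. Here the asymmetry is hidden in the last digits of much larger entries, and it doubles in each step.

Let $\tau=h/2=\sqrt{u/8}$. Let $W_n=(w_{ij})$ be the symmetric matrix with the diagonal $(18,12,16,\ldots,16)$, with $w_{j,j+1}=4$ for $2\leq j<n$, and with
$$w_{12}=-12\tau,\quad w_{13}=9\tau,\quad w_{1j}=-\tau\ \ (4\leq j\leq b),\quad w_{1,b+1}=-2\tau,\quad w_{1n}=\tau/2.$$
All other entries above the diagonal are zero.

\begin{Theorem}\label{tm:growth}
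Let $b\geq53$ be odd and let $n\geq4b+16$ be even. The eigenvalues of $W_n$ are simple and lie in $(7,25)$. After $n-1$ row-wise steps in floating-point arithmetic, the diagonal of the iterate is
$$(R,12,16,\ldots,16,-R),\qquad R=2^{n/2-2}u.$$
This remains true if steps whose pivot elements both have moduli at most $\theta\|W_n\|_2$ are skipped, for any $\theta\leq\sqrt u/75$. In IEEE double precision, with its finite exponent range, these steps overflow if $n\geq1106$.
\end{Theorem}

\begin{proof}
Let $T$ be the trailing tridiagonal submatrix of order $n-1$. Its eigenvalues lie in $[8,24]$, and the off-diagonal part of the first row has norm less than one. This gives the interval $(7,25)$.

A multiple eigenvalue $\lambda$ would have an eigenvector $v$ with $v_1=0$. Then $(v_2,\ldots,v_n)^T$ is an eigenvector of $T$, and $\sum_{j\geq2}w_{1j}v_j=0$. The matrix $(T-16I)/4$ has integer entries and ones next to the diagonal. Hence $(\lambda-16)/4$ is an algebraic integer. We can normalize $v_n=1$, and the three-term recurrence shows that every $v_j$ is an algebraic integer. But then so is $1/2=-\sum_{j=2}^{n-1}(w_{1j}/\tau)v_j$, which is false.

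Let $r_j$ and $c_j$ be the entries at $(1,j)$ and $(j,1)$ just before the step with the pivot $(1,j)$. At that time, the entries with both indices at least $j$ still have their original values. We shall see that $t=1$ for $j<n$, so that, beyond position $j$, this step changes the first row and column only in position $j+1$.

Lemma~\ref{tm:seed} applies to the pivot $(1,2)$ and gives
$$r_3=9\tau-4h=\tau,\qquad c_3=9\tau-4h(1-u)=\tau(1+2^3u).$$
We claim that, for $3\leq j<n$,
\begin{equation}\label{eq:rc}
r_j=\begin{cases}\tau,&j\leq b,\\0,&j>b,\end{cases}\qquad c_j=r_j+2^ju\tau,
\end{equation}
and that the diagonal does not change. Assume this for some $j$. Then $d=-2$ and $0\leq4r_jc_j\leq8\tau^2=u$. If $r_j\neq0$, this term is absorbed by $d^2$, and $s=2$. In either case $x=-r_j/2$, $y=c_j/2$, and $t=1$, and the diagonal corrections are absorbed. Hence,
$$r_{j+1}=\fl(w_{1,j+1}+2r_j),\qquad c_{j+1}=\fl(w_{1,j+1}+2c_j).$$
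For $j+1<n$ both sums are exact, and they give~\eqref{eq:rc} for $j+1$.

For $j+1=n$ we obtain $r_n=\tau/2$ and $c_n=2^nu\tau$. Thus $r_nc_n=R^2$, where $R\geq64K$. In the step $(1,n)$ we have $s=2R$, and $d$ is absorbed in $d\pm s$. Therefore $xc_n=-R$, and the new diagonal entries are $\fl(18+R)=R$ and $\fl(16-R)=-R$.

Each of the $n-1$ steps has a pivot element of modulus at least $\tau>\sqrt u\,\|W_n\|_2/75$, so the threshold skips none of them. For $b=53$ and $b<j<n$ we have $c_j=2^{j-81}$, which overflows at $j=1105$. None of the quantities traced above underflows.
\end{proof}

In exact arithmetic, the algorithm converges on $W_n$ and all diagonal entries stay in $(7,25)$, by Proposition~\ref{prop:sym}. In the computed run, the trace drops by $34$, so the spectrum of the iterate has moved by at least $34/n$. We make no claim about the later steps of this run.

A larger threshold is no remedy, since it causes errors of its own. Take $\theta>\sqrt u/75$ and a power of two $\varepsilon\in[\sqrt u/150,\sqrt u/75]$. The matrix $\left[\begin{smallmatrix}1&\varepsilon\\\varepsilon&1\end{smallmatrix}\right]$ is then left unchanged, and its eigenvalues are returned with the error $\varepsilon$.

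\section{Mixed-precision algorithm}\label{sec:mp}

Algorithms~2 and~3 of~\cite{BMP} round $A$ to a lower precision and compute a matrix $V_l$ of Schur vectors or eigenvectors there. They then apply the naive Jacobi algorithm to $\widetilde A=V_l^{-1}AV_l$ in double precision. By Corollary~\ref{tm:rel}(iii), this last phase computes the eigenvalues of the stored matrix $\widetilde A$ accurately whenever $\off(\widetilde A)\leq\delta(\widetilde A)/120$. This covers the hypothesis $(80(n-1)+2)\,\off(\widetilde A)\leq\delta(\widetilde A)$ of~\cite[Proposition~5.2]{BMP}. If the preconditioner does not resolve the gaps, the last phase can lose even the digits that the lower precision had already provided.

\begin{Corollary}\label{tm:mp}
Let $b=53$ and $A=I+2^{-27}A_0$, with $A_0$ from~\eqref{eq:A}. The matrix $A$ is positive definite, and its eigenvalues are simple and within $2\cdot10^{-7}$ of $1$. Suppose that the preconditioner is computed from $A$ rounded to IEEE half precision, by a routine that returns $V_l=I$ for the identity matrix. Then both mixed-precision algorithms, under the row-wise strategy and without a threshold, converge to values within $10^{-6}$ of
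$$1,\qquad1\pm\ii,\qquad1\pm\ii\sqrt2.$$
\end{Corollary}

\begin{proof}
Here $h=2^{-27}$ and $A=hA_\sigma$ with $\sigma=1/h$. The claims about the spectrum follow from Lemma~\ref{tm:spec}. The off-diagonal entries of $A$ have moduli at most $2^{-26}$, while the smallest positive half-precision number is $2^{-24}$. Hence they round to zero, and the diagonal entries round to one. Thus $V_l=I$ and $\widetilde A=A$. It remains to apply Theorem~\ref{tm:wrong} and Lemma~\ref{tm:scale}, and to note that $50h<10^{-6}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The naive Jacobi algorithm is provably accurate when the off-diagonal part is small compared with the gaps, and this includes high relative accuracy for graded nonsymmetric matrices. In terms of the ratio $\off(A)/\delta(A)$, the guarantee can be improved by at most a constant factor. Convergence of the computed iterates, positive definiteness, good conditioning, and well separated eigenvalues do not imply accuracy, even when they hold together. A threshold of the usual kind does not prevent exponential growth.

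Our examples use the row-wise strategy, an odd number of digits, and specially chosen entries. They rule out a general stability theorem for the algorithm, but they do not show how often it fails. It remains open whether some other pivot strategy makes it stable on all symmetric matrices.

\end{document}
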